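# On the Power of Spectral-norm Estimates for Entrywise Approximation of High-rank Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose an unknown high-rank $n\times n$ matrix $A$ is given only through an estimate with $\|\widehat A-A\|_2\le\delta$. Du, Wang and Singh showed that truncated SVD turns $\widehat A$ into a rank-$k$ approximation with relative Frobenius error, plus an additive term that does not depend on $n$. We determine the entrywise $\ell_p$ norms in which some estimator can do the same.

1. *General matrices:* this is possible exactly when $p=2$ or $p\ge4$. The leading factor can then be $1$, with optimal additive term $\Theta_p(\sqrt k\,\delta)$.
2. *Positive semi-definite (PSD) matrices:* this is possible exactly when $p=2$ or $p\ge3$.
3. *Below the thresholds:* for both classes and every $p$ we find the exact power of $n$ that relative error costs. For general matrices we also find the critical approximation factor above which this cost is avoided. It equals $2$ at $p=1$, tends to $1.2115\ldots$ as $p\uparrow4$, and drops to $1$ at $p=4$.

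## 1 Introduction

Let $A$ be an unknown $n\times n$ matrix of arbitrary rank. In de-noising, completion and covariance estimation, standard concentration bounds supply an estimate with $\|\widehat A-A\|_2\le\delta$. Du, Wang and Singh [8], improving on Achlioptas and McSherry [1], proved that if $A$ is PSD and $\delta=\epsilon^2\sigma_{k+1}(A)$ with $\epsilon\le1/4$, then the rank-$k$ truncated SVD satisfies
$$\|\widehat A_k-A\|_F\le(1+32\epsilon)\|A-A_k\|_F+102\sqrt{2k}\,\delta .$$
The dimension does not appear, although $\|\widehat A-A\|_F$ may be as large as $\sqrt n\,\delta$.

Their reason for wanting the Frobenius norm is that it measures errors entry by entry. The same is true of every norm $|X|_p=(\sum_{ij}|X_{ij}|^p)^{1/p}$. The choice $p=1$ gives absolute error, and larger $p$ puts more weight on badly estimated entries. We therefore ask which of these norms a spectral estimate can control. With $\tau_k(A)=\min_{\operatorname{rank}L\le k}|A-L|_p$, we seek an estimator $B=B(\widehat A,\delta)$ such that
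$$|B-A|_p\le C\,\tau_k(A)+T\delta. \tag{1}$$

We show that for fixed $k$ and $p$, and $C=1+\epsilon$ with $\epsilon>0$ small, the best $T$ is $\Theta(n^{\alpha(p)})$ for general matrices and $\Theta(n^{\beta(p)})$ for PSD matrices, where

| | $1\le p<2$ | $p=2$ | $2<p<3$ | $3\le p<4$ | $p\ge4$ |
|---|---|---|---|---|---|
| $\alpha(p)$ | $2/p-1/2$ | $0$ | $2/p-1/2$ | $2/p-1/2$ | $0$ |
| $\beta(p)$ | $2/p-1/2$ | $0$ | $3/p-1$ | $0$ | $0$ |

The Frobenius case is isolated: both exponents tend to $1/2$ as $p\to2$ from either side.

**General matrices.** Dimension-free bounds are known in unitarily invariant norms. Examples are the oracle inequalities of [6, 11] and, for exactly low-rank $A$, the Schatten-norm bounds of [13]. Work on entrywise $\ell_p$ approximation [4, 5, 7] concerns computation when $A$ is known exactly. Applying it to $\widehat A$ and using the triangle inequality gives $T=O(n^{1/p})$ for $p\ge2$, and we know of no better earlier bound with leading factor near $1$ for $p>2$. We remove the dependence on $n$ for all $p\ge4$, with no assumption of a spectral gap, incoherence or random noise.

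**PSD matrices.** It was suggested in [8] that positivity is inessential, and for $p=2$ this is so. For $2<p<4$ positivity changes the optimal rate by a power of $n$. In $\ell_3$, relative error costs $n^{1/6}\delta$ for general matrices and $O_{k,\epsilon}(\delta)$ for PSD matrices.

**Constant factors.** When relative error is too expensive, one may accept a larger $C$. For general matrices and $p<4$, the critical value turns out to be Franchetti's constant [9], the norm of the centering map on $L^p$. The price in $k$ can be severe: in $\ell_1$, any constant $C$ forces $T\ge e^{\Omega(\sqrt k)}n$. The closest earlier obstruction is due to Malykhin [14]. Building on Alman and Williams [3], he showed that Walsh–Hadamard matrices are $\ell_p$-close to rank $n^{1-c}$ when $p<2$. Our lower bounds in $n$ hold already at rank one and extend beyond $p=2$.

**Notations.** Throughout, $1\le p<\infty$ and $p'$ is the conjugate exponent. We write $|\cdot|_p$ for entrywise norms of vectors and matrices, and $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The entrywise product is $\circ$, and $J$ is the all-ones matrix. The class $\mathcal M$ is either $\mathbb M_n$, all real $n\times n$ matrices, or $\mathbb S_n^+$, the PSD ones. Finally, $u_n=n^{(2/p-1)_+}$ is the largest $\ell_p$ norm of a rank-one matrix of spectral norm one.

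## 2 Multiplicative Entrywise Approximation and Applications

Our estimator chooses, among the matrices consistent with the data, one that is closest to rank $k$:
$$(A',B)\in\operatorname{argmin}\big\{|A'-B|_p:\ A'\in\mathcal M,\ \|A'-\widehat A\|_2\le\delta,\ \operatorname{rank}B\le k\big\}. \tag{2}$$
A minimizer exists by compactness. Our results concern what $\widehat A$ determines about $A$, and we make no claim about running time.

**Theorem 2.1.** *Let $A\in\mathcal M$ and $\|\widehat A-A\|_2\le\delta$, and let $B$ be given by (2).*

*(a) For either class and every $p$,*
$$|B-A|_p\le\tau_k(A)+3p^2\sqrt k\;n^{\alpha(p)}\delta .$$

*(b) If $\mathcal M=\mathbb S_n^+$ and $2<p<4$, then for every $\epsilon\in(0,1]$,*
$$|B-A|_p\le(1+\epsilon)\tau_k(A)+K\epsilon^{-1}k^{3/2}\,n^{\beta(p)}\delta ,$$
*where $K$ is an absolute constant.*

**Remark 2.1.** We obtain a purely relative bound $(1+O(\epsilon))\tau_k(A)$ for $p\ge4$ once $\delta\le\epsilon\,\tau_k(A)/(p^2\sqrt k)$. For PSD matrices and $3\le p<4$ it suffices that $\delta\le\epsilon^2\tau_k(A)/k^{3/2}$.

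**Remark 2.2.** For $p=2$ and $\mathcal M=\mathbb M_n$, minimizing over $A'$ leaves the squared objective $\sum_i(\sigma_i(\widehat A-B)-\delta)_+^2$, which $B=\widehat A_k$ minimizes. So (2) extends truncated SVD. This case of (a) follows from the usual least-squares argument, as in [6], and is not new.

**Remark 2.3.** For $p>2$ one cannot simply fit $\widehat A$ in $\ell_p$. Take $A=0$, $\widehat A=I$, $\delta=1$ and $k=1$. With $t=\frac12n^{-1/(p-1)}$ we have $|I-tJ|_p^p\le n-nt/2$. Every rank-one $B$ has $|I-B|_p^p\ge n-p\operatorname{tr}B\ge n-pn^{1-2/p}|B|_p$. The best fit therefore has $|B-A|_p\ge n^{2/p-1/(p-1)}/(4p)$, which is unbounded.

Our lower bounds apply to all estimators.

**Definition 2.1.** Let $T_p(\mathcal M,k,C)$ be the infimum of those $T$ for which some map $(\widehat A,\delta)\mapsto B$, with output of any rank, satisfies (1) whenever $A\in\mathcal M$ and $\|\widehat A-A\|_2\le\delta$.

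Rank-one matrices alone force $T_p\ge u_n$ for every $C$ (Lemma A.1). Define
$$\kappa_p=\sup_\xi\frac{\|\xi-\mathbb E\xi\|_{L^p}}{\|\xi\|_{L^p}}$$
over bounded nonzero random variables. Then $\kappa_1=2$, and for $p>1$ Franchetti [9] (see also [17]) proved that
$$\kappa_p=\max_{0\le a\le1}\big(a^{p-1}+(1-a)^{p-1}\big)^{1/p}\big(a^{p'-1}+(1-a)^{p'-1}\big)^{1/p'} .$$
In particular $\kappa_p>1$ unless $p=2$, and $\kappa_4=(1+2/\sqrt3)^{1/4}=1.2115\ldots$

**Theorem 2.2.** *The following hold for all $k\ge1$ and $n\ge n_0(p,C)$, with $c=c(p,C)>0$.*

*(a) If $p<4$, $p\ne2$ and $1\le C<\kappa_p$, then $T_p(\mathbb M_n,k,C)\ge cn^{2/p-1/2}$. If $p<2$, the same bound holds for $\mathbb S_n^+$.*

*(b) If $2<p<3$, there is $\kappa_p^+>1$ such that $T_p(\mathbb S_n^+,k,C)\ge cn^{3/p-1}$ for $1\le C<\kappa_p^+$.*

Theorems 2.1 and 2.2 establish the table in the introduction. The next result shows that $\kappa_p$ is the exact transition point: above it, $T_p$ falls to its smallest possible order in $n$.

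**Theorem 2.3.** *If $C>\kappa_p$, then $T_p(\mathbb M_n,k,C)\le(2k)^{Kk}u_n$, where $K$ depends only on $p$ and $C$.*

We next consider the dependence on $k$.

**Theorem 2.4.** *(a) If $p\ge2$ and $n\ge(k/p)^{p/2}+1$, then $T_p(\mathbb S_n^+,k,1)\ge\frac14\sqrt{k/p}$.*

*(b) For $p=1$, estimator (2) satisfies $|B-A|_1\le4\sqrt k\,\tau_k(A)+3\sqrt k\,n\delta$. Conversely, if $2^k$ divides $n$, $C\ge1$ and $T_1(\mathbb S_n^+,k,C)\le Sn$, then*
$$C\ge\frac{c\sqrt k}{\log(2+S/\sqrt k)}$$
*for an absolute constant $c>0$.*

Thus the $\sqrt k$ in Theorem 2.1(a) is optimal for $p=2$ and $p\ge4$. In $\ell_1$, the best factor compatible with the additive term $3\sqrt k\,n\delta$ has order exactly $\sqrt k$. Allowing $\mathrm{poly}(k)\,n\delta$ saves at most a logarithm.

### 2.1 High-rank matrix de-noising

Let $\widehat A=A+W$, where $W$ is symmetric with independent $\mathcal N(0,\nu^2/n)$ entries on and above the diagonal. Then $\|W\|_2\le3\nu$ with probability $1-2e^{-cn}$, so Theorem 2.1 applies with $\delta=3\nu$. For PSD signals and every $p\ge3$ it gives
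$$|B-A|_p\le(1+\epsilon)\tau_k(A)+O_p(\epsilon^{-1}k^{3/2}\nu).$$
The proof of Theorem 2.2 uses adversarial noise, but the threshold at $p=4$ persists under Gaussian noise.

**Theorem 2.5.** *Let $p<4$, $p\ne2$ and $\gamma<2/p-1/2$. There is $\epsilon>0$ such that, for large $n$, no estimator satisfies*
$$\big(\mathbb E|B-A|_p^p\big)^{1/p}\le(1+\epsilon)\tau_1(A)+n^\gamma\nu$$
*for all symmetric $A$. If $p<2$, none does so for all PSD $A$.*

### 2.2 Low-rank estimation of high-dimensional covariance

Let $\widehat A$ be the sample covariance of $N\ge n$ draws from $\mathcal N(0,A)$, where $\|A\|_2\le1$. With high probability $\|\widehat A-A\|_2=O(\sqrt{n/N})$. For every $p\ge3$, Theorem 2.1 then gives
$$|B-A|_p\le(1+\epsilon)\tau_k(A)+O_p\big(\epsilon^{-1}k^{3/2}\sqrt{n/N}\big).$$
For fixed $k$ and $\epsilon$ the additive term vanishes when $N\gg n$. By comparison, at $A=I$ the $\ell_3$ error of $\widehat A$ vanishes only when $N\gg n^{4/3}$.

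## 3 Proof of Theorem 2.1

Let $L$ be a best rank-$k$ approximation of $A$ in $\ell_p$, and put
$$R=A-L,\qquad D=L-B,\qquad E=A'-A,\qquad \tau=|R|_p .$$
Then $\operatorname{rank}D\le2k$ and $\|E\|_2\le2\delta$. Since $(A,L)$ is feasible in (2), we have $|A'-B|_p\le\tau$. For $p<2$ this already proves (a), because $|E|_p\le n^{2/p-1}\|E\|_F\le2n^{2/p-1/2}\delta$.

Now let $p\ge2$. The idea is to avoid $|E|_p$ and measure only the interaction of $E$ with the low-rank matrix $D$. Define
$$M=\max\{|A-B|_p,\ |A'-L|_p\}.$$
Then $M\ge\tau$ and $|D|_p\le M+\tau$. We bound $M$, and may assume $M>0$.

**Lemma 3.1.** *If $p>2$, then $M^2-\tau^2\le p(p-1)|D\circ E|_{p/2}$. If $p=2$, then $M^2-\tau^2\le2|\langle D,E\rangle|$.*

*Proof.* Let $\Phi(s,t)=|R+sD+tE|_p^p$. At $(0,0)$, $(1,0)$, $(0,1)$ and $(1,1)$, the matrix inside the norm is $A-L$, $A-B$, $A'-L$ and $A'-B$ respectively. All four pairs are feasible in (2), so $\Phi(1,1)$ is the smallest corner value. Hence
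$$M^{p-2}(M^2-\tau^2)\le M^p-\tau^p\le\Phi(1,0)+\Phi(0,1)-\Phi(0,0)-\Phi(1,1).$$
The right side equals
$$-p(p-1)\int_0^1\!\!\int_0^1\sum_{ij}|R_{ij}+sD_{ij}+tE_{ij}|^{p-2}D_{ij}E_{ij}\,ds\,dt .$$
For $p=2$ this is $-2\langle D,E\rangle$. For $p>2$, convexity gives $\Phi\le M^p$ on the unit square. Hölder's inequality then bounds the expression by $p(p-1)M^{p-2}|D\circ E|_{p/2}$. ∎

For $p=2$ we have $|\langle D,E\rangle|\le\sqrt{2k}\,(M+\tau)\cdot2\delta$, so $M\le\tau+4\sqrt{2k}\,\delta$. For $p>2$ we dominate $D$ by a rank-one matrix. This is a known consequence of Lewis's change of density [12], and we include a direct proof.

**Lemma 3.2.** *If $p>2$ and $\operatorname{rank}D\le r$, there are nonnegative vectors $a,b$ with $|a|_p,|b|_p\le1$ and $|D_{ij}|\le\sqrt r\,|D|_p\,a_ib_j$.*

*Proof.* Assume $D\neq0$ and let $V$ be its column space. Put $s_i=\max\{|v_i|:v\in V,\ |v|_p\le1\}$ and $\Sigma=\sum_is_i^p$. The formula $\|v\|^2=\sum_is_i^{p-2}v_i^2$ defines a Euclidean norm on $V$, and Hölder's inequality gives $\|v\|^2\le\Sigma^{1-2/p}|v|_p^2$. For an orthonormal basis $(v^l)$ in this norm,
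$$\sum_l(v^l_i)^2=\max_{v\in V\setminus0}\frac{v_i^2}{\|v\|^2}\ge s_i^2\,\Sigma^{2/p-1}.$$
Multiplying by $s_i^{p-2}$ and summing over $i$ gives $r\ge\Sigma^{2/p}$. Take $a=s/\sqrt r$ and $b_j=|D_{\cdot j}|_p/|D|_p$. ∎

**General matrices.** Apply Lemma 3.2 with $r=2k$. Every row and column of $E$ has Euclidean norm at most $2\delta$, and so has $\ell_{p/2}$ norm at most $2n^{\alpha(p)}\delta$. Therefore
$$\sum_{ij}(a_ib_j|E_{ij}|)^{p/2}\le\frac12\sum_{ij}(a_i^p+b_j^p)|E_{ij}|^{p/2}\le(2n^{\alpha(p)}\delta)^{p/2}.$$
Thus $|D\circ E|_{p/2}\le2\sqrt{2k}\,(M+\tau)n^{\alpha(p)}\delta$. Lemma 3.1 gives $M-\tau\le2\sqrt2\,p(p-1)\sqrt k\,n^{\alpha(p)}\delta$, which proves (a).

**PSD matrices.** Positivity enters through the next lemma, which controls a nuclear norm by a diagonal.

**Lemma 3.3.** *If $X=H-G$ with $H$ PSD and $\operatorname{rank}G\le k$, then $\|X\|_*\le\operatorname{tr}X+2\sqrt{2k}\,\|X\|_F$.*

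*Proof.* Let $\Pi$ be the orthogonal projection onto the complement of the column space of $G$. Then $X_0=\Pi X\Pi=\Pi H\Pi$ is PSD. The matrix $X-X_0$ has rank at most $2k$ and Frobenius norm at most $\|X\|_F$. The claim follows from
$$\|X\|_*\le\operatorname{tr}X_0+\|X-X_0\|_*\le\operatorname{tr}X+2\|X-X_0\|_* .\qquad∎$$

Let $2<p<4$ and $\beta=\beta(p)$. Define $z_i^p=(a_i^p+b_i^p)/2$ and $Y=\operatorname{diag}(z_i^{p-2})$. Then $\sum_iz_i^p\le1$ and $a_ib_j\le2z_iz_j$. Write
$$z_iz_j|E_{ij}|=(z_iz_j)^{2-p/2}\cdot(z_iz_j)^{p/2-1}|E_{ij}| .$$
The first factor has $\ell_{2p/(4-p)}$ norm at most $1$. Since $E$ is symmetric, the second has squared Frobenius norm $\operatorname{tr}(EYEY)\le\|E\|_2\|YEY\|_*$. Hölder's inequality, with $\frac2p=\frac{4-p}{2p}+\frac12$, yields
$$|D\circ E|_{p/2}\le2\sqrt{2k}\,(M+\tau)\big(2\delta\,\|YEY\|_*\big)^{1/2}. \tag{3}$$

For any matrix $X$, Hölder's inequality also gives
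$$\|YXY\|_F^2\le|X|_p^2\Big(\sum_{ij}(z_iz_j)^{2p}\Big)^{1-2/p}\le|X|_p^2 .$$
With $\theta=(2p-4)/(p-1)$, it gives
$$|\operatorname{tr}(YXY)|\le|X|_p\Big(\sum_i(z_i^p)^{\theta}\Big)^{1/p'}\le n^{(1-\theta)_+/p'}|X|_p=n^\beta|X|_p .$$
This is where the threshold arises, since $\theta\ge1$ exactly when $p\ge3$.

Now $E=(A'-L)-(A-L)$. Each bracket is a PSD matrix minus a matrix of rank at most $k$, and each has $\ell_p$ norm at most $M$. Applying Lemma 3.3 to $Y(A'-L)Y$ and to $Y(A-L)Y$, we get
$$\|YEY\|_*\le2(n^\beta+2\sqrt{2k})M\le8\sqrt k\,n^\beta M .$$
Combine this with (3), Lemma 3.1 and $p(p-1)\le12$ to obtain
$$M-\tau\le136\,(k^{3/2}n^\beta\delta M)^{1/2}\le\frac\epsilon2M+\frac{136^2}{2\epsilon}k^{3/2}n^\beta\delta .$$
Since $(1-\epsilon/2)^{-1}\le1+\epsilon$, part (b) follows. ∎

## 4 Discussion

The dependence on $n$ in the spectral-norm model is settled by Theorems 2.1 and 2.2. Two finer matters remain open.

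### 4.1 PSD matrices below the threshold

For $2<p<3$, the critical factor for PSD matrices lies in $[\kappa_p^+,\kappa_p]$. Our lower bound in this range also uses adversarial noise.

**Question 1.** Is the critical factor equal to $\kappa_p$? Is the PSD threshold still $p=3$ under Gaussian noise?

### 4.2 Dependence on the rank

We do not claim that the factor $\epsilon^{-1}k^{3/2}$ in Theorem 2.1(b) is optimal. The estimator of Theorem 2.3 has unrestricted rank and a superpolynomial cost in $k$. Theorem 2.4 shows that such a cost is necessary at $p=1$.

**Question 2.** For general matrices and $2<p<4$, can (1) hold with $C=O_p(1)$ and $T=\mathrm{poly}(k)$?

## References

[1] D. Achlioptas and F. McSherry. Fast computation of low-rank matrix approximations. *J. ACM*, 2007.

[2] K. Adiprasito, I. Bárány, N. Mustafa and T. Terpai. Theorems of Carathéodory, Helly, and Tverberg without dimension. arXiv:1806.08725.

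[3] J. Alman and R. Williams. Probabilistic rank and matrix rigidity. *STOC*, 2017.

[4] P. Anderson, A. Bakshi and S. Hopkins. Entrywise low-rank approximation and matrix $p\to q$ norms via global correlation rounding. arXiv:2604.22699.

[5] F. Ban, V. Bhattiprolu, K. Bringmann, P. Kolev, E. Lee and D. Woodruff. A PTAS for $\ell_p$-low rank approximation. *SODA*, 2019.

[6] F. Bunea, Y. She and M. Wegkamp. Optimal selection of reduced rank estimators of high-dimensional matrices. *Ann. Statist.*, 2011.

[7] F. Chierichetti, S. Gollapudi, R. Kumar, S. Lattanzi, R. Panigrahy and D. Woodruff. Algorithms for $\ell_p$ low-rank approximation. *ICML*, 2017.

[8] S. Du, Y. Wang and A. Singh. On the power of truncated SVD for general high-rank matrix estimation problems. *NIPS*, 2017.

[9] C. Franchetti. The norm of the minimal projection onto hyperplanes in $L^p[0,1]$ and the radial constant. *Boll. Unione Mat. Ital.*, 1990.

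[10] G. Ivanov. On Banach spaces with the Helly approximation property. arXiv:2603.22743.

[11] V. Koltchinskii, K. Lounici and A. Tsybakov. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Ann. Statist.*, 2011.

[12] D. Lewis. Finite dimensional subspaces of $L_p$. *Studia Math.*, 1978.

[13] Y. Luo, R. Han and A. Zhang. A Schatten-$q$ low-rank matrix perturbation analysis via perturbation projection error bound. arXiv:2008.01312.

[14] Y. Malykhin. Matrix and tensor rigidity and $L_p$-approximation. arXiv:2010.14801.

[15] J.-F. Méla. Mesures $\varepsilon$-idempotentes de norme bornée. *Studia Math.*, 1982.

[16] A. Pełczyński and H. Rosenthal. Localization techniques in $L^p$ spaces. *Studia Math.*, 1975.

[17] E. Shargorodsky and T. Sharia. Sharp estimates for conditionally centred moments and for compact operators on $L^p$ spaces. arXiv:2008.06925.

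[18] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[19] J. Diestel, H. Jarchow and A. Tonge. *Absolutely Summing Operators*. Cambridge University Press, 1995.

## A Proofs of Theorems 2.2 and 2.4

**Lemma A.1.** *For all $A_0,A_1\in\mathcal M$,*
$$|A_0-A_1|_p\le C\big(\tau_k(A_0)+\tau_k(A_1)\big)+T_p(\mathcal M,k,C)\,\|A_0-A_1\|_2 .$$

*Proof.* Give the estimator $\widehat A=(A_0+A_1)/2$ and $\delta=\|A_0-A_1\|_2/2$. Its output satisfies (1) for both matrices. Add the two bounds. ∎

Taking $A_0=0$ and $A_1\in\{J,e_1e_1^\top\}$ shows that $T_p\ge u_n$.

**Proof of Theorem 2.2(a).** Since $C<\kappa_p$, there are a bounded mean-zero variable $\xi$ and a number $t$ with $\|\xi\|_{L^p}>C\|\xi-t\|_{L^p}$. Let $E$ be symmetric, with independent copies of $\xi$ on and above the diagonal. With probability tending to one, $\|E\|_2\le K\sqrt n$ for some $K=K(\xi)$, and
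$$|E|_p=(\|\xi\|_{L^p}+o(1))n^{2/p},\qquad\tau_k(E)\le|E-tJ|_p=(\|\xi-t\|_{L^p}+o(1))n^{2/p}.$$
Apply Lemma A.1 to $0$ and $E$.

If $p<2$, use the PSD matrix $E+K\sqrt n\,I$ in place of $E$. The added term has $\ell_p$ norm $Kn^{1/2+1/p}=o(n^{2/p})$. ∎

**Proof of Theorem 2.2(b).** Let $\zeta=g^2-1$ with $g$ standard normal. Its density $f$ is strictly decreasing on $(-1,\infty)$ and zero to the left of $-1$. So $h(s)=f(s)-f(-s)$ is negative on $(0,1)$ and positive on $(1,\infty)$. Using $\mathbb E\zeta=0$,
$$\mathbb E\operatorname{sgn}(\zeta)|\zeta|^{p-1}=\int_0^\infty(s^{p-1}-s)h(s)\,ds>0 .$$
Thus $0$ does not minimize $t\mapsto\|\zeta-t\|_{L^p}$. Let $t$ be the minimizer and put $\kappa_p^+=\|\zeta\|_{L^p}/\|\zeta-t\|_{L^p}>1$. Given $C<\kappa_p^+$, fix $\rho\in(0,1)$ with $C(\|\zeta-t\|_{L^p}+\rho)<\|\zeta\|_{L^p}$.

Set $d=\lfloor\rho n^{1/p}\rfloor$ and draw $x_1,\dots,x_n$ independently and uniformly from $\{\pm1\}^d$. With $v_i=(x_{ia}x_{ib})_{a<b}$, define the PSD matrix
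$$A_{ij}=\frac{\langle x_i,x_j\rangle^2}{d}-1=\frac2d\langle v_i,v_j\rangle .$$
The $v_i$ are isotropic, with squared length $r=\binom d2\le n^{2/p}$. The matrix Chernoff inequality [18] gives
$$\Pr\Big[\big\|\textstyle\sum_iv_iv_i^\top\big\|_2\ge2n\Big]\le r(e/4)^{n/r}\to0 .$$
Hence $\|A\|_2\le4n/d$ with probability tending to one.

The entries above the diagonal are pairwise independent, and they converge to $\zeta$ in distribution and in all moments. The diagonal of $A-tJ$ has $\ell_p$ norm $(\rho+o(1))n^{2/p}$. By Chebyshev's inequality, with probability tending to one,
$$|A|_p\ge(\|\zeta\|_{L^p}-o(1))n^{2/p},\qquad\tau_k(A)\le(\|\zeta-t\|_{L^p}+\rho+o(1))n^{2/p}.$$
Lemma A.1, applied to $0$ and $A$, gives $T_p\ge c'n^{2/p}d/n\ge cn^{3/p-1}$. ∎

**Proof of Theorem 2.4(a).** Let $m=\lfloor(k/p)^{p/2}\rfloor+1$, and let $G$ be the Gram matrix of $m$ independent uniform vectors in $\{\pm k^{-1/2}\}^k$. Khintchine's inequality gives $\mathbb E|G_{ij}|^p\le(p/k)^{p/2}$ for $i\ne j$. So some realization has $\sum_{i\ne j}|G_{ij}|^p\le m$, and
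$$\tau_k(I_m)\le|I_m-G/2|_p\le\tfrac12(2m)^{1/p}\le m^{1/p}/\sqrt2 .$$
Apply Lemma A.1 to $0$ and to $I_m$ padded with zeros. This gives $T_p\ge(1-2^{-1/2})m^{1/p}\ge\frac14\sqrt{k/p}$. ∎

**Proof of Theorem 2.4(b).** For the upper bound we use the 2-summing form of the Kadec–Snobar theorem [19, Ch. 4]. It states that every $r$-dimensional subspace of $\ell_1^n$ is the range of a projection $P$ such that, for all vectors $v_j$,
$$\sum_j|Pv_j|_1^2\le r\max_{|w|_\infty\le1}\sum_j\langle w,v_j\rangle^2 .$$
Applying this to single columns gives $|PX|_1\le\sqrt r\,|X|_1$. Applying it to all columns together, with Cauchy–Schwarz, gives $|PX|_1\le\sqrt r\,n\|X\|_2$.

In the notation of Section 3, $D+E=(A'-B)-(A-L)$ has $\ell_1$ norm at most $2\tau$. Taking $P$ onto the column space of $D$,
$$|B-A|_1\le\tau+|P(D+E)|_1+|PE|_1\le\tau+2\sqrt{2k}\,(\tau+n\delta),$$
which implies the stated bound.

For the converse we average Riesz products, following Méla [15]. Let $x_1,\dots,x_n$ list each point of $\{\pm1\}^k$ equally often. For $|\rho|\le1/2$ define
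$$G_{ij}=\langle x_i,x_j\rangle,\qquad(H_\rho)_{ij}=\prod_{a=1}^k(1+\rho x_{ia}x_{ja}).$$
Then $\operatorname{rank}G=k$ and $|H_\rho|_1=n^2$, while $|G|_1\ge n^2\sqrt{k/3}$ by Khintchine's inequality. On a Walsh character of degree $l$, the matrix $H_\rho$ has eigenvalue $n\rho^l$, and $G$ has eigenvalue $n\mathbf 1_{l=1}$. Both vanish on the orthogonal complement of the characters.

Fix an integer $m\ge1$. Bernstein's inequality gives $|q'(0)|\le2m\max_{[-1/2,1/2]}|q|$ for polynomials $q$ of degree at most $m$. By Hahn–Banach there is a signed measure $\mu$ on $[-1/2,1/2]$, of total variation at most $2m$, with $\int q\,d\mu=q'(0)$ for all such $q$.

Put $E=G-\int H_\rho\,d\mu(\rho)$. Its eigenvalues in degrees $l\le m$ vanish, so
$$\lambda:=\|E\|_2\le m2^{-m}n,\qquad\tau_k(E)\le2mn^2,\qquad|E|_1\ge(\sqrt{k/3}-2m)n^2 .$$
Lemma A.1, applied to the PSD matrices $\lambda I\pm E$, gives $|E|_1\le C(2mn^2+\lambda n)+Sn\lambda$. Hence
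$$\sqrt{k/3}\le5Cm+Sm2^{-m}.$$
Choose $m=O(\log(2+S/\sqrt k))$ so that the last term is at most $\sqrt k/4$. ∎

## B Proof of Theorem 2.3

We first find an estimate that serves any bounded number of candidates for $A$. A Helly-type lemma then gives one that serves all candidates. The two lemmas used here are proved in Appendix D.

Choose $\eta\in(0,1/2]$ with $(1+\eta)(\kappa_p+4\eta)\le C$, and take $m=m(p,\eta)$ from Lemma D.2. Put $r=2mk$ and $\Lambda=(12r/\eta)^{2r}u_n$. To each $A$ with $\|A-\widehat A\|_2\le\delta$, attach the closed $\ell_p$ ball with center $A$ and radius
$$(\kappa_p+4\eta)\tau_k(A)+3\Lambda\delta .$$

Consider any $m$ of these centers. Write them as $A_l=L_l+R_l$, with $\operatorname{rank}L_l\le k$ and $|R_l|_p=\tau_k(A_l)$, ordered so that $|R_1|_p$ is smallest. Apply Lemma D.1 to the matrices $D_l=L_l-L_1$ to obtain a map $Q$. Since $D_l=(A_l-A_1)-R_l+R_1$,
$$\tfrac12|D_l|_p\le|QD_l|_p\le2\Lambda\delta+2|R_l|_p .$$
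For $B_0=L_1+Q(\widehat A-L_1)$ we have
$$A_l-B_0=(I-Q)R_l+(I-Q)D_l+Q(A_l-\widehat A).$$
Consequently
$$|A_l-B_0|_p\le\kappa_p|R_l|_p+4\eta(|R_l|_p+\Lambda\delta)+\Lambda\delta ,$$
so $B_0$ lies in all $m$ balls.

By Lemma D.2, the whole family has a common point $B$ after the radii are multiplied by $1+\eta$. The family depends only on $(\widehat A,\delta)$, so $B$ is an estimator. It satisfies (1) with $T=5\Lambda\le(2k)^{Kk}u_n$. ∎

## C Proof of Theorem 2.5

We use two priors with matching moments. Rescale so that $\nu=\sqrt n$. Fix $0<a<2/p-1/2-\gamma$ and an integer $m\ge1$ with $a(m+1)>2$. Put $\eta=n^{-a}$, so that $n^\gamma\nu=o(\eta n^{2/p})$.

The function $\phi(x)=\operatorname{sgn}(x)|x|^{p-1}$ is not a polynomial. Its component in $L^2[-1,1]$ orthogonal to the polynomials of degree at most $m$ is therefore bounded and nonzero. Let $h$ be a positive multiple of this component with $|h|\le1$, and let $\xi$ have density $(1+h)/2$ on $[-1,1]$.

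Then $\xi$ and $-\xi$ have the same first $m$ moments, while $\mathbb E\phi(\xi)\ne0$. So there are $t$ and $\epsilon>0$ with
$$(1+\epsilon)\|\xi-t\|_{L^p}<\|\xi\|_{L^p}. \tag{4}$$

Draw $A=s\eta\,\Xi$, where $s$ is a uniform sign and $\Xi$ is an independent symmetric matrix with independent copies of $\xi$ on and above the diagonal. Expand the Gaussian density to order $m$, with the remainder measured in $L^1$. This shows that $\eta\xi+g$ and $-\eta\xi+g$ are within $O(\eta^{m+1})$ in total variation, where $g$ is standard normal.

Fix an entry $(i,j)$. Conditionally on $(s,\Xi_{ij})$, the law of $\widehat A$ is then within total variation $O(\eta+n^2\eta^{m+1})=o(1)$ of a law that does not depend on $(s,\Xi_{ij})$.

Clipping $B_{ij}/\eta$ to $[-1,1]$ can only reduce the error, and it makes the normalized loss bounded. Hence, uniformly in $(i,j)$,
$$\eta^{-p}\,\mathbb E|B_{ij}-A_{ij}|^p\ge\min_b\mathbb E|b-s\xi|^p-o(1)=\|\xi\|_{L^p}^p-o(1),$$
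where the equality uses the symmetry of $s\xi$.

On the other hand, comparison with $s\eta tJ$ gives $\mathbb E\,\tau_1(A)^p\le\eta^pn^2\|\xi-t\|_{L^p}^p$. The proposed guarantee and Minkowski's inequality would give
$$(\mathbb E|B-A|_p^p)^{1/p}\le\big((1+\epsilon)\|\xi-t\|_{L^p}+o(1)\big)\eta n^{2/p},$$
which contradicts (4).

For $p<2$, add the deterministic matrix $K\eta\sqrt n\,I$ to $A$. For a large constant $K$ the result is PSD with probability $1-o(1)$, and $\tau_1$ changes by $o(\eta n^{2/p})$. Apply the lower bound to the off-diagonal entries. Restricting to the PSD event changes each clipped, normalized loss by $o(1)$, so the contradiction remains. ∎

## D Technical lemmas

The first lemma combines the construction of Pełczyński and Rosenthal [16] with the conditional centering bound of [17].

**Lemma D.1.** *Let $D_1,\dots,D_m$ have ranks summing to at most $r$, and let $\eta\in(0,1/2]$. There is a linear map $Q$ on $\mathbb M_n$ with $|D_l-QD_l|_p\le\eta|D_l|_p$ for all $l$, such that for all $X$,*
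$$|QX|_p\le|X|_p,\qquad|X-QX|_p\le\kappa_p|X|_p,\qquad|QX|_p\le(12r/\eta)^{2r}u_n\|X\|_2 .$$

*Proof.* If all $D_l$ vanish, take $Q=0$. Otherwise let $V\subset\ell_p^n$ be the span of their columns. Arrange an Auerbach basis of $V$ as the columns of a matrix with rows $x_i$. Every $v\in V$ then has the form $v_i=\langle x_i,c\rangle$ with $|c|_\infty\le|v|_p$. The weights $a_i=|x_i|_1$ satisfy $|a|_p\le r$.

Take an $\eta/(4r)$-net of the $\ell_1$ unit sphere, of size $N\le(12r/\eta)^r$. Group the indices with $a_i>0$ into classes $I_s$ according to the net point nearest to $x_i/a_i$. Let $f_s$ be $a\mathbf 1_{I_s}$ normalized in $\ell_p$, and define
$$Pv=\sum_s\langle v,f_s^{p-1}\rangle f_s ,$$
with powers taken on the support. This is a contractive projection onto the span of the $f_s$. Replacing each $x_i/a_i$ by its net point shows that every $v\in V$ is within $\eta|v|_p/4$ of that span. Hence $|v-Pv|_p\le\eta|v|_p/2$.

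Construct $P'$, $I_t'$ and $f_t'$ from the rows in the same way, and set $QX=PXP'^\top$. Then $Q$ is a contraction and $|D_l-QD_l|_p\le\eta|D_l|_p$.

On a block $I_s\times I_t'$ put $w=f_sf_t'^\top$. There $(QX)/w$ is the mean of $X/w$ under the probability weights $w_{ij}^p$, and outside the blocks $QX=0$. Applying the definition of $\kappa_p$ block by block gives $|X-QX|_p\le\kappa_p|X|_p$.

Finally, $|f_s^{p-1}|_{p'}=1$ implies $|f_s^{p-1}|_2\le\sqrt{u_n}$, and likewise for $f'_t$. So each of the at most $N^2$ blocks of $QX$ has $\ell_p$ norm at most $u_n\|X\|_2$. ∎

Dimension-free Helly theorems go back to [2]. For general convex sets they hold exactly in spaces of nontrivial type [10], which excludes $\ell_1$. For balls, the following sampling argument covers $p=1$ as well.

**Lemma D.2.** *For every $p$ and $\eta>0$ there is $m=m(p,\eta)$ with the following property. If every $m$ members, not necessarily distinct, of a family of closed balls in a finite-dimensional $\ell_p$ space intersect, then the whole family intersects after the radii are multiplied by $1+\eta$.*

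*Proof.* We claim that for large $m$, every finitely supported real variable $\xi$ with independent copies $\xi_l$ satisfies
$$\min_b\mathbb E|\xi-b|^p\le(1+\eta)^p\,\mathbb E\min_b\frac1m\sum_{l=1}^m|\xi_l-b|^p . \tag{5}$$

Assume (5) for the moment. By compactness we may take the family to be finite, with centers $y_t$ and radii $\rho_t$. Given any distribution $\pi$ on the family, sample $m$ members independently. They intersect, so summing (5) over coordinates gives
$$\min_y\mathbb E_\pi|y-y_t|_p^p\le(1+\eta)^p\,\mathbb E_\pi\rho_t^p .$$
The minimax theorem, with $y$ in a box containing the centers, now gives a single $y$ with $|y-y_t|_p^p\le(1+\eta)^p\rho_t^p$ for all $t$.

*Proof of (5) for $p>1$.* Assume $\xi$ is not constant. Translate and scale so that the left minimum is attained at $0$ and equals $1$. Then $\psi_l=\operatorname{sgn}(\xi_l)|\xi_l|^{p-1}$ has mean $0$ and $L^{p'}$ norm $1$. Let $\bar\psi$ be the sample mean and $\hat b$ the empirical minimizer. By Hölder's inequality,
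$$1-\frac1m=\mathbb E\,\frac1m\sum_l(\xi_l-\hat b)(\psi_l-\bar\psi)\le\Big(\mathbb E\,\frac1m\sum_l|\xi_l-\hat b|^p\Big)^{1/p}\big(1+\|\bar\psi\|_{L^{p'}}\big).$$
The Marcinkiewicz–Zygmund inequality gives $\|\bar\psi\|_{L^{p'}}\le K_pm^{-\min(1/2,1/p)}$, and (5) follows.

*Proof of (5) for $p=1$.* The two minima equal $\int\min(F,1-F)$ and $\int\min(\widehat F,1-\widehat F)$, where $F$ and $\widehat F$ are the true and empirical distribution functions. By symmetry, consider a point where $F\le1/2$, and write $\min(\widehat F,1-\widehat F)=\widehat F-(2\widehat F-1)_+$.

If $F\ge1/4$, then $\mathbb E(2\widehat F-1)_+\le\mathbb E|\widehat F-F|\le2F/\sqrt m$. If $F<1/4$, then $(2\widehat F-1)_+\le2(\widehat F-F)^2$, whose mean is at most $2F/m$. In both cases
$$\mathbb E\min(\widehat F,1-\widehat F)\ge(1-2/\sqrt m)\min(F,1-F).$$
Integrating gives (5). ∎
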